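\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{Substitutes or complements: optimal liquidation across several dark pools with partial fills}
\author{Claude}
\date{Autonomous unpublished manuscript}

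\begin{document}
\maketitle

\begin{abstract}
We ask whether dark pools are substitutes for an investor who liquidates a position across one lit venue and several pools. The setting is the direct-execution model of Mastrolia and Wang without transient impact or high-frequency traders. Impact is linear, inventory penalties are quadratic, there is no spread, and the pools match at independent Poisson times with arbitrary liquidity distributions. Lit trades may have either sign, and the permanent impact satisfies an explicit upper bound. First, we prove that the savings from a set of pools are subadditive, and that a second pool never increases the lit selling rate at a given time and inventory. Two pools are therefore always substitutes. Second, we show that two is the exact threshold. Among three pools, access to one can multiply the value of another by an arbitrarily large factor, and a third pool can increase the lit selling rate. Finally, in the absence of permanent impact, we prove that any number of pools are substitutes if the same shares may be offered in all of them. We deduce consequences for brokers who compete in flat access fees.
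\end{abstract}

\section{Introduction}

\subsection{Optimal execution with a dark pool}

An investor who sells a large position must balance price impact against inventory risk \cite{AC}. A dark pool gives access to trades at the mid-price, but their timing and size are uncertain. Kratz and Sch\"oneborn \cite{KS} solve the continuous-time problem for one pool that fills orders completely at Poisson times. For a single asset, they show that the pool slows down trading on the lit venue. Related models treat discrete order flow \cite{BL}, spreads and passive orders \cite{HN}, partial executions \cite{CM} and price manipulation \cite{KSS}. The recent article \cite{FRSX} covers portfolios with adverse selection and random coefficients, with one all-or-nothing matching process per asset. In this literature, the dark liquidity of an asset is usually aggregated into a single venue.

\subsection{Fragmented dark liquidity and brokers}

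The allocation of an order among several venues is studied in \cite{GNKV,LLP,CK}. There, each order is split once, and the inventory is not controlled over time. Similar structures appear in procurement from unreliable suppliers: see \cite{FS} for dynamic ordering policies, and \cite{FY} for the choice of a set of suppliers in a one-period model.

Mastrolia and Wang \cite{MW} combine routing with dynamic liquidation. Each of their $M$ pools has its own matching rate and liquidity distribution, and the posted orders cannot add up to more than the inventory. The pools belong to a broker, so that access to them has a price. Their experiments compare $M=1$ with $M=2$ and suggest that the second pool replaces lit trading. They leave competition between brokers as a direction for further work.

\subsection{Problem investigated and main contributions}

Let $\Delta(A)$ be the expected cost saved through access to a set $A$ of pools. We ask whether the pools are substitutes, in two senses. \emph{Does an additional pool always lower the value of the others, that is, is $\Delta$ submodular? Does it always lower the optimal lit selling rate?} To our knowledge, these questions have not been considered beyond the one-pool comparison of \cite{KS} and the experiments of \cite{MW}.

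For a single allocation step with a fixed concave reward in each venue, diminishing returns are elementary. Over time, two other effects appear. A new pool slows lit trading, which leaves more inventory for the other pools to work on. It also changes the shape of the value function, and hence the routing. We answer both questions in the direct-execution model of \cite[Section 4]{MW}, without transient impact or high-frequency traders. Lit trades may have either sign, and the permanent impact $\gamma$ satisfies Assumption~\ref{ass}.

\subsubsection{Two pools are substitutes}

Theorem~\ref{thm:two} shows that $\Delta(A\cup B)\le\Delta(A)+\Delta(B)$ for all sets of pools and all liquidity distributions. It also shows that neither the first nor the second pool increases the lit selling rate at a given state. The proof rests on two structural facts. The value function is convex in the \emph{square} of the inventory, and the pools displace lit trading by at most twice their expected fill rate.

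\subsubsection{Three pools can be complements}

Theorem~\ref{thm:three} shows that both forms of substitutability fail for suitable triples of pools, whatever the admissible cost parameters. A busy venue with small fills can multiply the value of a second block venue by any prescribed factor. This happens even with the exponential liquidity distributions used in \cite{MW}. In another example, a third pool makes the investor sell faster on the lit venue.

\subsubsection{Conditional orders and competition between brokers}

Suppose that $\gamma=0$ and that the same shares may be offered in every pool, as with conditional orders. Theorem~\ref{thm:cond} shows that any number of pools are then substitutes in both senses. For $\gamma=0$, complementarity is therefore caused by the constraint on the total posted volume. Corollary~\ref{cor} combines the three theorems with the pricing game of \cite{BNP} to describe the fees of competing brokers.

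\medskip
Section~\ref{sec:overview} describes the market. Section~\ref{sec:model} sets up and solves the control problem. Sections~\ref{sec:firm} and~\ref{sec:cond} treat firm and conditional orders. Section~\ref{sec:brokers} turns to brokers, and Section~\ref{sec:concl} concludes.

\section{Market mechanisms overview}\label{sec:overview}

The market has the following components.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{An investor} sells $Q_0>0$ shares over $[0,T]$ and pays quadratic penalties on the running and terminal inventory.
\item \textbf{A lit venue} executes orders with certainty, with linear instantaneous and permanent impact and no spread.
\item \textbf{$M$ dark pools} execute at the mid-price. When pool $i$ matches, it fills the smaller of the posted volume $\ell^i$ and a random liquidity $r^{(i)}$.
\end{itemize}
We compare two rules for posting an inventory $Q$.
\begin{itemize}[leftmargin=1.2em]
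\item \textbf{Firm orders} commit each share to at most one pool, so that $\sum_i\ell^i\le Q$. This is the rule of \cite{MW}, and it applies unless we state otherwise.
\item \textbf{Conditional orders} are confirmed only when a counterparty appears, so that the constraint is $\ell^i\le Q$ for each $i$. Two pools never match at the same time, so the investor cannot oversell.
\end{itemize}

\section{Mathematical model}\label{sec:model}

\subsection{Market model}

Pool $i$ matches at the jumps of a Poisson process $N^{(i)}$ with intensity $\theta_i>0$. Each jump carries a fresh copy of the liquidity $r^{(i)}\in(0,\infty]$. The Poisson processes, the liquidities and a Brownian motion $W$ are independent, and they generate the filtration. We summarize a pool by its \emph{depth profile}
\[
g_i(x):=\theta_i\,\mathbb P(r^{(i)}>x),\qquad x\ge0.
\]
An investor with access to $A\subset\{1,\dots,M\}$ chooses a lit \emph{selling} rate $\nu_t\in\R$ and orders $(\ell^i_t)_{i\in A}$. The inventory, mid-price and cash follow
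\begin{gather*}
dQ_t=-\nu_t\,dt-\sum_{i\in A}(\ell^i_t\wedge r^{(i)})\,dN^{(i)}_t,\qquad dS_t=-\gamma\nu_t\,dt+\sigma\,dW_t,\\
dX_t=(S_t-\lambda\nu_t)\nu_t\,dt+S_t\sum_{i\in A}(\ell^i_t\wedge r^{(i)})\,dN^{(i)}_t,\qquad X_0=0.
\end{gather*}

\begin{definition}[Admissible controls]
A predictable pair $(\nu,\ell)$ is admissible if $\E\int_0^T\nu_t^2dt<\infty$, $Q\ge0$, $\ell^i\ge0$ and $\sum_{i\in A}\ell^i_t\le Q_{t-}$.
\end{definition}

The investor maximizes $\E[X_T+Q_T(S_T-\alpha Q_T)-\kappa\int_0^TQ_t^2dt]$. By integration by parts, the optimal value is $Q_0S_0-v_A(T,Q_0)$, where
\[
v_A(\tau,q):=\inf_{\nu,\ell}\E\Big[\int_0^\tau\big(\lambda\nu_t^2+\gamma\nu_tQ_t+\kappa Q_t^2\big)dt+\alpha Q_\tau^2\Big]
\]
is the minimal cost with inventory $q$ and remaining time $\tau$. The following assumption holds throughout.

\begin{assumption}\label{ass}
We have $\lambda,\alpha>0$, $\ 0\le\gamma\le\alpha$ and $\gamma^2\le4\lambda\kappa$.
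\end{assumption}

The last condition says that the running cost is convex. The case $\gamma=\kappa=0$ is allowed, and so are the values $(\lambda,\alpha,\kappa,\gamma)=(0.02,0.04,0.05,0.01)$ of \cite{MW}. As in the HJB equation of \cite[Section 4.3]{MW}, the sign of $\nu$ is free. The feedback in that paper is then restricted to sales. When $\gamma=0$ this restriction does not bind, by Proposition~\ref{prop:value}.

\begin{definition}[Savings]
The savings from $A$ are $\Delta(A):=v_\emptyset(T,Q_0)-v_A(T,Q_0)$. They are submodular if $\Delta(A\cup B)+\Delta(A\cap B)\le\Delta(A)+\Delta(B)$ for all $A,B$.
\end{definition}

\subsection{Investor's optimization problem}

Dividing all costs by $2\lambda$, we take $\lambda=\frac12$. With $\psi:=2\kappa-\gamma^2\ge0$, the running cost becomes $\frac12(\nu+\gamma q)^2+\frac\psi2q^2$. For a function $h(\tau,q)$, whose time argument we often omit, set
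\begin{equation}\label{eq:G}
G_A[h](q):=\max_\ell\sum_{i\in A}\theta_i\E\big[h(q)-h(q-\ell^i\wedge r^{(i)})\big]
=\max_\ell\sum_{i\in A}\int_0^{\ell^i}g_i(x)h_q(q-x)\,dx,
\end{equation}
where $\ell^i\ge0$ and $\sum_i\ell^i\le q$. The operator $G_A$ is subadditive, positively homogeneous and nondecreasing in $h_q$. The HJB equation is $\cH_A[v]=0$, where
\[
\cH_A[h]:=\cD h+\tfrac12(h_q^+)^2+G_A[h]-\tfrac\psi2q^2,\qquad \cD:=\partial_\tau-\gamma q\,\partial_q .
\]
Without dark pools, completing the square gives $v_\emptyset=\frac12c(\tau)q^2$, where $c>0$ solves
\begin{equation}\label{eq:c}
c'=\psi+2\gamma c-c^2,\qquad c(0)=2\alpha .
\end{equation}
We write $\bar c:=\max_{[0,T]}c$.

\begin{proposition}\label{prop:value}
The function $v_A$ belongs to $C^1([0,\infty)^2)$ and solves $\cH_A[v_A]=0$, with $v_A(0,q)=\alpha q^2$ and $v_A(\tau,0)=0$. Let $u_A:=\partial_qv_A$. The feedback
\[
\hat\nu_A(\tau,q):=u_A(\tau,q)-\gamma q,
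\]
together with a Borel maximizer $\hat\ell$ in $G_A[v_A]$, is optimal. Moreover, $u_A(\tau,q)/q$ is nondecreasing in $q>0$ and, with $\Theta:=\sum_{i\in A}\theta_i$,
\begin{equation}\label{eq:bounds}
e^{-\Theta\tau}c(\tau)\le\frac{2v_A(\tau,q)}{q^2}\le\frac{u_A(\tau,q)}q\le c(\tau).
\end{equation}
\end{proposition}

\begin{proof}
We iterate on the first matching time, as is usual for piecewise deterministic processes \cite{Davis}. Let $\cK$ be the set of continuous functions $h$ such that $0\le h\le v_\emptyset$ and $s\mapsto h(\tau,\sqrt s)$ is convex for every $\tau$. Such a function is nondecreasing and convex in $q$, and its one-sided $q$-derivatives lie between $2h/q$ and $cq$.

\textbf{Step 1: the routing step.} For $h\in\cK$, let $\cT h:=\Theta h-G_A[h]$. This function is continuous and $0\le\cT h\le\Theta v_\emptyset$. With $y_i=q-\ell^i$,
\[
\cT h(q)=\min\Big\{\sum_{i\in A}\theta_i\E\big[h\big(y_i\vee(q-r^{(i)})^+\big)\big]:\ y_i\ge0,\ \sum_{i\in A}(q-y_i)^+\le q\Big\}.
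\]
Allowing $y_i>q$ does not change the minimum, since $h$ is nondecreasing. Put $s=q^2$ and $s_i=y_i^2$. The constraint becomes
\[
\sum_{i,j\in I}\sqrt{s_is_j}\ge(|I|-1)^2s\qquad\text{for every nonempty }I\subset A,
\]
which defines a convex set. The map $s\mapsto((\sqrt s-r)^+)^2$ is convex, so the objective is jointly convex in $(s,(s_i))$. Hence $\cT h$ is convex in $q^2$.

\textbf{Step 2: the lit step.} Define
\begin{equation}\label{eq:S}
\cS h(\tau,q):=\min_x\Big\{\int_0^\tau e^{-\Theta t}\Big[\tfrac12(\dot x_t-\gamma x_t)^2+\tfrac\psi2x_t^2+\cT h(\tau-t,x_t)\Big]dt+e^{-\Theta\tau}\alpha x_\tau^2\Big\},
\end{equation}
over nonnegative $H^1$ paths with $x_0=q$. A minimizer exists by convexity and coercivity. The path $\dot x_t=(\gamma-c(\tau-t))x_t$ and the bound $\cT h\le\Theta v_\emptyset$ give $\cS h\le v_\emptyset$.

For two paths $x,y$ and $\mu\in(0,1)$, let $z:=(\mu x^2+(1-\mu)y^2)^{1/2}$. The function $e^{-\gamma t}z$ is the Euclidean norm of $e^{-\gamma t}(\sqrt\mu\,x,\sqrt{1-\mu}\,y)$. Therefore
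\[
(\dot z-\gamma z)^2\le\mu(\dot x-\gamma x)^2+(1-\mu)(\dot y-\gamma y)^2,
\]
which is the classical convexity inequality for gradients, see \cite{BBL}. With Step 1, this shows that $\cS h$ is convex in $q^2$. In particular, its $q$-derivatives are bounded by $cq$.

A path that ends at distance $y$ from $qe^{\gamma\delta}$ after a short time $\delta$ costs at least $y^2/(C\delta)$. Dynamic programming in \eqref{eq:S} thus gives $|\cS h(\tau+\delta,q)-\cS h(\tau,q)|\le C\delta$ locally. Hence $\cS h$ is locally Lipschitz and belongs to $\cK$.

Replacing $e^{-\gamma t}x_t$ by its running minimum does not increase the cost, so we may assume $x_t\le qe^{\gamma t}$. It follows that $\cS$ is a contraction, with constant $1-e^{-\Theta T}$, for the supremum norm on each set
\[
D_R:=\{(\tau,q):0\le\tau\le T,\ 0\le q\le Re^{-\gamma\tau}\}.
\]
As $T$ and $R$ are arbitrary, the iterates converge locally uniformly to a fixed point $v\in\cK$.

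\textbf{Step 3: regularity.} Let $\tau,q>0$ and let $x$ be a minimizer in $\cS v(\tau,q)$. For small $\delta$ we have $x\ge q/2$ on $[0,\delta]$. For $0<y<q/2$, the paths $x_t\pm y(1-t/\delta)^+$ give
\[
v(q+y)+v(q-y)-2v(q)\le C(y^2/\delta+y\delta).
\]
Divide by $y$, and let $y\to0$ and then $\delta\to0$. The convex function $v(\tau,\cdot)$ is therefore differentiable. By convexity and the bound $0\le v_q\le cq$, the derivative $v_q$ is jointly continuous, including at $q=0$.

At every interior point of differentiability, dynamic programming in \eqref{eq:S} gives $\cD v+\frac12v_q^2+\Theta v=\frac\psi2q^2+\cT v$, that is, $\cH_A[v]=0$. So the time derivative of the locally Lipschitz function $v$ agrees almost everywhere with a continuous function. Hence $v\in C^1$ and the equation holds everywhere.

\textbf{Step 4: verification.} For an admissible control, $\E\sup_tQ_t^2<\infty$. By It\^o's formula and the HJB equation, the sum of $v(\tau-t,Q_t)$ and the accumulated cost is a submartingale. It is a martingale under the stated feedback. This feedback is admissible: since $v_q$ is continuous, nondecreasing in $q$ and zero at $q=0$, the equation $\dot Q=\gamma Q-v_q(\tau-t,Q)$ has a unique, nonnegative forward solution between jumps. Thus $v=v_A$.

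The monotonicity of $u_A/q$ and the last two inequalities in \eqref{eq:bounds} hold because $v\in\cK$. For the first inequality, drop $\cT v\ge0$ from \eqref{eq:S} and bound the discount factor below by $e^{-\Theta\tau}$.
\end{proof}

\subsection{A comparison principle}

A \emph{peak} of $d\in C^1(D_R)$ is a point $(\tau,q)\in D_R$ with $\tau,q>0$ such that $d(\tau,q)>0$ and $d(\tau,q)\ge d(\tau,y)$ for all $y\in[0,q]$. At a peak we have $d_q\ge0$ and $d(q)-d(q-x)\ge0$ for $0\le x\le q$. In particular,
\begin{equation}\label{eq:peak}
\cD(h_1-h_2)\le\cH_A[h_1]-\cH_A[h_2]\qquad\text{at every peak of }h_1-h_2 .
\end{equation}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $d\in C^1(D_R)$ and $K,e_0,e_1\ge0$. Suppose that $d\le e_0$ on $\{\tau=0\}\cup\{q=0\}$ and that $\cD d\le Kd+e_1$ at every peak. Then $d\le e^{K\tau}(e_0+e_1\tau)$ on $D_R$.
\end{lemma}

\begin{proof}
Otherwise, $e^{-K\tau}d-e_0-(e_1+\eta)\tau$ has a positive maximum for some $\eta>0$. The maximum point is a peak of $d$. Moving backward in $\tau$ along the curve on which $qe^{\gamma\tau}$ is constant, we remain in $D_R$. Hence $e^{-K\tau}(\cD d-Kd)\ge e_1+\eta$ at that point, a contradiction.
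\end{proof}

Let $v$ and $\tilde v$ be the values for depth profiles $(g_i)$ and $(\tilde g_i)$, where an absent pool has profile $0$. From \eqref{eq:G}, \eqref{eq:bounds}, \eqref{eq:peak} and Lemma~\ref{lem:max}, we get $\tilde v\le v$ if $\tilde g_i\ge g_i$ for all $i$. In general, we get
\begin{equation}\label{eq:stab}
|v-\tilde v|\le T\bar cR\sum_i\int_0^R|g_i-\tilde g_i|\,dx\qquad\text{on }D_R .
\end{equation}

\begin{remark}[Unlimited liquidity]\label{rem:full}
If $r^{(i)}=\infty$ for all $i\in A$, substitution in the HJB equation and comparison give $v_A=\frac12k(\tau)q^2$, where $k(0)=2\alpha$ and
\[
k'=\psi+(2\gamma-\theta_{\rm eff})k-k^2,\qquad\theta_{\rm eff}:=\max\Big\{\sum_{i\in A}\theta_i(2x_i-x_i^2):x_i\ge0,\ \sum_{i\in A}x_i\le1\Big\}.
\]
Intensities $(1,\varepsilon)$ give $\theta_{\rm eff}=1+\varepsilon^2/(1+\varepsilon)$. Intensities $(1,1)$ give $\theta_{\rm eff}=\frac32$, and so do $(1,1,\varepsilon)$ when $\varepsilon\le\frac12$.
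\end{remark}

\section{Liquidation with firm orders}\label{sec:firm}

\subsection{Two pools are substitutes}

Let $p_A:=cq-u_A=\hat\nu_\emptyset-\hat\nu_A\ge0$ be the lit trading displaced by the pools in $A$. Our main estimate bounds it by the gain from dark fills. To prove it, we compare $v_A$ with a shifted and dilated copy of itself, a device that is familiar from homogeneous evolution equations \cite{BC}.

\begin{lemma}[Displacement estimate]\label{lem:key}
For every $A$, we have $G_A[v_A]\ge\frac12u_Ap_A$.
\end{lemma}

\begin{proof}
We drop the index $A$ and write $G$ for $G_A[v_A]$. Let $b:=c/2-\gamma$. By \eqref{eq:c}, $b'=\psi/2-cb$ and $b(0)=\alpha-\gamma\ge0$, so $b\ge0$. By the HJB equation,
\[
\Gamma:=\tfrac12up-G=v_\tau+bqu-\tfrac\psi2q^2 .
\]
We must show that $\Gamma\le0$. For $\delta>0$, set
\[
\beta:=1+\delta b(\tau),\qquad V(\tau,q):=v(\tau+\delta,\beta q),\qquad d^\delta:=\frac{V-v}\delta-\frac\psi2q^2 .
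\]
Then $d^\delta\in C^1$, and $d^\delta\to\Gamma$ uniformly on $D_R$ as $\delta\to0$. All terms $o(1)$ below are uniform on $D_R$.

Fix $(\tau,q)$ with $q>0$. Let $Y_i:=\hat\ell^i\wedge r^{(i)}$ be the optimal fills at this point, and define
\[
Jh:=\sum_i\theta_i\E[h(q)-h(q-Y_i)],\qquad\cL h:=\cD h+uh_q+Jh .
\]
We have $Jv=G$ and $\cL v=\frac\psi2q^2+\frac12u^2$. Since $u(y)\le yu(q)/q$ for $y\le q$, we also have $J(q^2/2)\ge qG/u$. Therefore
\begin{equation}\label{eq:Lq}
\cL(q^2/2)\ge-\gamma q^2+uq+qG/u .
\end{equation}

Let $u^*$ and $G^*$ be the values of $u$ and $G$ at $(\tau+\delta,\beta q)$. The function $x\mapsto v(\tau+\delta,\beta q)-v(\tau+\delta,\beta q-x)$ is concave and vanishes at $0$. As $\beta\ge1$, its value at $\beta Y_i$ is at most $\beta$ times its value at $Y_i$. The allocation $\hat\ell$ is feasible for the inventory $\beta q$, so $JV\le\beta G^*$. The HJB equation at $(\tau+\delta,\beta q)$ now gives
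\begin{align*}
\cL V&\le\tfrac\psi2\beta^2q^2-\tfrac12(u^*)^2+(\beta'q+\beta u)u^*+(\beta-1)G^*\\
&\le\tfrac\psi2\beta^2q^2+\tfrac12(\beta'q+\beta u)^2+\delta bG^* .
\end{align*}
Subtract $\cL v$ and divide by $\delta$. Using \eqref{eq:Lq}, $b'=\psi/2-cb$ and $b+\gamma=c/2$, we obtain
\begin{align*}
\cL d^\delta&\le\psi bq^2+b'qu+bu^2+bG-\psi\big(uq-\gamma q^2+qG/u\big)+o(1)\\
&=\psi\,\frac qu\Big(\frac12up-G\Big)+b(G-up)+o(1)\\
&=\Big(\psi\,\frac qu-2b\Big)\Gamma-bG+o(1).
\end{align*}
By \eqref{eq:bounds}, $|\psi q/u-2b|$ is bounded by a constant $K$, and $bG\ge0$. At a peak of $d^\delta$ we thus have $\cD d^\delta\le\cL d^\delta\le Kd^\delta+o(1)$. Moreover, $d^\delta=0$ at $q=0$, and $\Gamma=-G\le0$ at $\tau=0$. Lemma~\ref{lem:max} yields $d^\delta\le o(1)$, and so $\Gamma\le0$.
\end{proof}

\begin{theorem}[Subadditivity and substitution]\label{thm:two}
Under Assumption~\ref{ass}, the following statements hold for any intensities and liquidity distributions.
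\begin{enumerate}[label=(\roman*)]
\item For all sets of pools $A,B$, we have $\Delta(A\cup B)\le\Delta(A)+\Delta(B)$. In particular, $\Delta$ is submodular when $M=2$.
\item For every $A$ and at every state $(\tau,q)$,
\[
0\le\hat\nu_\emptyset-\hat\nu_A\le2\sum_{i\in A}\theta_i\E[\hat\ell^i\wedge r^{(i)}].
\]
\item For any two pools $i,j$ and at every state, $\hat\nu_{\{i,j\}}\le\hat\nu_{\{i\}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: proof of (i).} Since $\Delta$ is nondecreasing, we may assume that $A$ and $B$ are disjoint. Let $z:=v_A+v_B-v_\emptyset$. The function $z-v_{A\cup B}$ vanishes at $\tau=0$ and at $q=0$. By \eqref{eq:peak} and Lemma~\ref{lem:max}, it suffices to prove that $\cH_{A\cup B}[z]\le0$ at each of its peaks $(\tau,q)$.

At a peak, $z(q)>0=z(0)$. Since $z_q(y)/y$ is nondecreasing, it follows that $z_q(q)>0$. Next, $z_q=u_A-p_B$, and $p_B/u_A$ is nonincreasing in the inventory by Proposition~\ref{prop:value}. Hence
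\[
z_q(y)\le\Big(1-\frac{p_B(q)}{u_A(q)}\Big)u_A(y),\qquad0<y\le q,
\]
and the factor in parentheses is positive. From \eqref{eq:G} and Lemma~\ref{lem:key}, we get at the peak
\[
G_A[z]\le\Big(1-\frac{p_B}{u_A}\Big)G_A[v_A]\le G_A[v_A]-\tfrac12p_Ap_B .
\]
The same inequality holds with $A$ and $B$ exchanged. Finally, $z_q^2=u_A^2+u_B^2-u_\emptyset^2+2p_Ap_B$ and $G_{A\cup B}\le G_A+G_B$. The equations for $v_A$, $v_B$ and $v_\emptyset$ therefore give
\[
\cH_{A\cup B}[z]\le p_Ap_B+\big(G_A[z]-G_A[v_A]\big)+\big(G_B[z]-G_B[v_B]\big)\le0 .
\]

\textbf{Step 2: proof of (ii).} By convexity, $G_A[v_A]\le u_A\sum_i\theta_i\E[\hat\ell^i\wedge r^{(i)}]$. The claim follows from Lemma~\ref{lem:key} and \eqref{eq:bounds}.

\textbf{Step 3: proof of (iii).} Take $(i,j)=(1,2)$. From now on we omit braces and commas in sets of pools. Since $u_{12}\ge0$, it is optimal to post the whole inventory, and
\[
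E(q):=G_{12}[v_{12}](q)-G_1[v_{12}](q)=\max_{0\le\ell\le q}\int_0^\ell\big[g_2(x)u_{12}(q-x)-g_1(q-x)u_{12}(x)\big]dx .
\]
The integrand and the feasible set increase with $q$, so $E$ is nondecreasing. With $\bar u:=(u_1+u_{12})/2$, the difference $d:=v_1-v_{12}$ satisfies
\begin{equation}\label{eq:d12}
\cD d+\bar u\,d_q+\theta_1\E\big[d(q)-d((q-r^{(1)})^+)\big]=E(q).
\end{equation}
We must show that $d$ is nondecreasing in $q$. If it is not, then for some $R,\eta>0$ the function $d(\tau,x)-d(\tau,y)-\eta\tau$ has a positive maximum over $\{(\tau,y)\in D_R,\ 0\le x\le y\}$. At this maximum, $\tau>0$, $x<y$ and $d_q(y)\le0$. We also have $d_q(x)=0$, including when $x=0$, where both $u_1$ and $u_{12}$ vanish. As in Lemma~\ref{lem:max}, $\cD d(x)-\cD d(y)\ge\eta$.

By maximality, $d(x)-d(y)\ge d((x-r)^+)-d((y-r)^+)$ for every $r$. Subtracting \eqref{eq:d12} at $y$ from \eqref{eq:d12} at $x$ then gives $\cD d(x)-\cD d(y)\le E(x)-E(y)\le0$, a contradiction.
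\end{proof}

\begin{remark}[The role of continuous matching]
Part (i) is not a consequence of convexity and independence alone. Take $\gamma=\kappa=0$ and two venues that match only once, one after the other, at the horizon. Suppose that each fills the whole order with probability $\frac12$, independently of the other. With $j$ venues the expected terminal penalty is divided by $2^j$, and the cost is $\lambda Q_0^2/(T+2^j\lambda/\alpha)$. The savings are strictly superadditive when $\alpha T>2\lambda$.
\end{remark}

\subsection{Three pools can be complements}

\begin{theorem}[Complementarity]\label{thm:three}
Fix $T,Q_0>0$ and any cost parameters that satisfy Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*)]
\item For every $K>0$, there are three pools with exponentially distributed liquidity such that
\[
\Delta(123)-\Delta(12)>K\big(\Delta(13)-\Delta(1)\big)>0 .
\]
\item There are three pools such that $\hat\nu_{123}(T,Q_0)>\hat\nu_{12}(T,Q_0)$.
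\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We start with two pools of unlimited liquidity and one busy pool with small fills:
\[
g_1=1,\qquad g_2(x)=\rho ne^{-nx},\qquad g_3=\varepsilon\in(0,1).
\]
We choose $\rho$, then $\varepsilon$, and then $n$. Constants denoted by $C$ do not depend on $\varepsilon$ or $n$. By Remark~\ref{rem:full},
\begin{equation}\label{eq:small}
0<\Delta(13)-\Delta(1)\le C\varepsilon^2 .
\end{equation}

\textbf{Step 1: pool 2 makes the last shares cheap.} Let $R:=Q_0e^{\gamma T}$ and $U:=D_R\cap\{\tau\ge T/2,\ q\ge Q_0/2\}$. Since $\int g_2=\rho$, by \eqref{eq:stab} we can fix $\rho>0$ and $m>0$ such that $v_{12}\ge m$ on $U$ for every $n$.

Let $y:=\varepsilon^{2/3}$, with $\varepsilon$ so small that $4y<\min(Q_0,\rho T)$. The total liquidity $L_t$ offered by pool 2 up to time $t$ has mean $\rho t$ and variance $2\rho t/n$. Using only this pool, we find for $\tau\in[T/2,T]$
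\[
v_{12}(\tau,2y)\le\kappa\int_0^T\E\big[((2y-L_t)^+)^2\big]dt+\alpha\E\big[((2y-L_{T/2})^+)^2\big]\xrightarrow[n\to\infty]{}\frac{8\kappa y^3}{3\rho}.
\]
We choose $n$ so large that $v_{12}(\tau,2y)\le Cy^3$ for these $\tau$, and that $e^{-ny}\le y^3$.

\textbf{Step 2: these shares can be moved to pool 3.} At a point of $U$, use the allocation $(q-2y,y,y)$ in $G_{123}[v_{12}]$. The three pools contribute, respectively,
\begin{align*}
v_{12}(q)-v_{12}(2y)&\ge G_1[v_{12}]-Cy^3,\\
\int_0^yg_2(x)u_{12}(q-x)\,dx&\ge G_2[v_{12}]-\bar cR\rho e^{-ny},\\
\varepsilon\big(v_{12}(q)-v_{12}(q-y)\big)&\ge\varepsilon ym/R,
\end{align*}
where the last line uses convexity. Since $G_{12}\le G_1+G_2$, for small $\varepsilon$ we get
\[
\cH_{123}[v_{12}]=G_{123}[v_{12}]-G_{12}[v_{12}]\ge\frac mR\varepsilon^{5/3}-C\varepsilon^2\ge\frac m{2R}\varepsilon^{5/3}\quad\text{on }U.
\]
Outside $U$, we have $\cH_{123}[v_{12}]\ge0$.

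\textbf{Step 3: comparison.} Let $\chi:=\big((\tau-T/2)^+(q-Q_0/2)^+\big)^2$. On $D_R$ we have $\cD\chi+u_{12}\chi_q+G_{123}[\chi]\le C_0\mathbf 1_U$. The constant $C_0$ does not depend on $\varepsilon$ or $n$, because $\sum_i\int_0^Rg_i\le2R+\rho$. Put $t:=m\varepsilon^{5/3}/(2RC_0)$. By the convexity of $x\mapsto(x^+)^2$ and the sublinearity of $G_{123}$,
\[
\cH_{123}[v_{12}-t\chi]\ge\cH_{123}[v_{12}]-tC_0\mathbf 1_U\ge0 .
\]
Lemma~\ref{lem:max} gives $v_{123}\le v_{12}-t\chi$, so $\Delta(123)-\Delta(12)\ge\varepsilon^{5/3}/C$. Together with \eqref{eq:small}, this proves the claimed inequalities for small $\varepsilon$. They are strict, so by \eqref{eq:stab} they persist when pools 1 and 3 are given exponential liquidity with a large enough mean.
\end{proof}

\begin{proof}[Proof of (ii)]
Let pools 1 and 2 have intensity $2$ and liquidity equal to $1$ or $\infty$ with equal probability. Let pool 3 have unlimited liquidity and intensity $\varepsilon\in(0,\frac12)$, to be chosen. Thus $g_1=g_2=1+\mathbf 1_{[0,1)}$ and $g_3=\varepsilon$. Set $d:=v_{12}-v_{123}\ge0$ and $\bar u:=(u_{12}+u_{123})/2$. We show that $d(T,\cdot)$ tends to $0$ at infinity and is positive somewhere.

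\textbf{Step 1: large inventories do not use pool 3.} Let $k>0$ be the function of Remark~\ref{rem:full} with $\theta_{\rm eff}=\frac32$, and let $A$ be $12$ or $123$. Removing the terms $\mathbf 1_{[0,1)}$ from the profiles gives the value $\frac12kq^2$. By monotonicity and \eqref{eq:stab} with $R=qe^{\gamma\tau}$, we have $\frac12kq^2-Cq\le v_A\le\frac12kq^2$. Since $v_A$ is convex in $q^2$, it follows that
\begin{equation}\label{eq:large}
k(\tau)-2C/q\le u_A(\tau,q)/q\le k(\tau),\qquad\tau\le T.
\end{equation}
The objective in $G_{123}[v_A]$ is concave in $\ell$. For $q>2$, its first-order conditions show that
\begin{equation}\label{eq:kkt}
(q/2,q/2,0)\text{ is a maximizer}\quad\Longleftrightarrow\quad\varepsilon u_A(q)\le u_A(q/2).
\end{equation}
Without pool 3, the equal split is always optimal, by symmetry and concavity. By \eqref{eq:large}, there is $q_*>2$ such that the condition in \eqref{eq:kkt} holds for both sets $A$, all $q\ge q_*$ and all $\tau\le T$. In this region,
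\[
\cL d:=\cD d+\bar u\,d_q+2\big(d(q)-d(q-1)\big)+2\big(d(q)-d(q/2)\big)=0 .
\]
Let $\zeta:=C_*e^{(\bar c+4)\tau}/(1+q)$. We have $\zeta(q-1)\le2\zeta(q)$, $\zeta(q/2)\le2\zeta(q)$ and $\bar u\zeta_q\ge-\bar c\zeta$, so $\cL\zeta\ge0$ for $q\ge q_*$. Choose $C_*$ such that $d\le\zeta$ for $q\le q_*$. Every peak of $d-\zeta$ then lies in $\{q>q_*\}$, and Lemma~\ref{lem:max} gives $d\le\zeta$. Hence $d(T,q)\to0$ as $q\to\infty$.

\textbf{Step 2: the choice of $\varepsilon$.} By Proposition~\ref{prop:value}, $u_{12}(q/2)\le\frac12u_{12}(q)$. Suppose that equality holds for all $q>2$ and $\tau\le T$. Then the monotone function $u_{12}/q$ is constant on $(1,\infty)$. By \eqref{eq:large}, $v_{12}=\frac12k(\tau)q^2+f(\tau)$ for $q\ge1$ and some function $f$. The HJB equation then reads $f'+k(2q-1)=0$ for all $q>2$, which is impossible.

We can therefore choose $\varepsilon<\frac12$ such that $u_{12}(q/2)<\varepsilon u_{12}(q)$ at some point with $q>2$ and $\tau\le T$. By \eqref{eq:kkt}, $\cH_{123}[v_{12}]>0$ at this point. So $d$ does not vanish identically on $[0,T]\times(0,\infty)$.

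\textbf{Step 3: conclusion.} Since $d\ge0$ and $\theta_1+\theta_2=4$,
\[
\cD d+\bar u\,d_q=G_{123}[v_{123}]-G_{12}[v_{12}]\ge G_{12}[v_{123}]-G_{12}[v_{12}]\ge-4d .
\]
Thus $e^{4\tau}d$ is nondecreasing along any solution of $dq/d\tau=\bar u-\gamma q$. Such solutions exist up to time $T$, since the right-hand side is continuous and bounded in absolute value by $Cq$. Hence $d(T,\cdot)$ is positive somewhere. By Step 1, $d_q(T,q_1)<0$ for some $q_1>0$, which means that $\hat\nu_{123}(T,q_1)>\hat\nu_{12}(T,q_1)$.

Multiplying the inventory and all liquidities by a constant multiplies the optimal rates by the same constant. The factor $Q_0/q_1$ gives the result.
\end{proof}

\section{Liquidation with conditional orders}\label{sec:cond}

In this section $\gamma=0$, and the posting constraint is $0\le\ell^i_t\le Q_{t-}$ for each $i$. We write $\Delta^{\rm c}$ and $\hat\nu^{\rm c}$ for the resulting savings and lit rates.

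For a finite measure $\Pi$ on $(0,\infty]$, let $v_\Pi$ be the value of Section~\ref{sec:model} for a single pool with depth profile $\Pi((x,\infty])$, and let $u_\Pi:=\partial_qv_\Pi$. We extend $v_\Pi$ by zero to $q<0$. It is optimal to post the whole inventory, so
\[
\partial_\tau v_\Pi+\tfrac12u_\Pi^2+\cB_\Pi v_\Pi=\tfrac\psi2q^2\quad(q\ge0),\qquad\cB_\Pi h(q):=\int\big(h(q)-h(q-x)\big)\Pi(dx).
\]
By the verification argument of Proposition~\ref{prop:value}, the value with conditional orders in $A$ is $v_\Pi$ for $\Pi=\sum_{i\in A}\theta_i\,\mathbb P(r^{(i)}\in\cdot)$, and the optimal lit rate is $u_\Pi$.

We need more derivatives than before, so we smooth the penalties. Let $\varphi$ be the convolution of $q^+$ with a smooth probability density supported in $[0,\delta]$. It is nondecreasing and convex, vanishes for $q\le0$, and satisfies $|\varphi-q^+|\le\delta$. Its derivatives of positive order are bounded.

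\begin{lemma}\label{lem:smooth}
Let $\Pi$ be a finite measure on a bounded interval $(0,a]$. The problem
\begin{equation}\label{eq:burgers}
u_\tau+uu_q+\cB_\Pi u=\psi\varphi,\qquad u(0,\cdot)=2\alpha\varphi,
\end{equation}
has a smooth solution on $[0,T]\times\R$ that vanishes for $q\le0$ and is nondecreasing and convex in $q$. As $\delta\to0$, the primitive $\int_0^qu$ converges to $v_\Pi$ uniformly on each $D_R$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the mass of $\Pi$. Starting from $u^0=0$, we solve
\[
u^{n+1}_\tau+u^{n+1}u^{n+1}_q+\Theta u^{n+1}=F^n:=\psi\varphi+\int u^n(\cdot-x)\,\Pi(dx),\qquad u^{n+1}(0,\cdot)=2\alpha\varphi .
\]
Assume that $u^n$ is smooth, nondecreasing, convex and zero for $q\le0$, with bounded $q$-derivatives of positive order. The characteristics solve $\dot x=y$ and $\dot y=F^n(\tau,x)-\Theta y$, starting from $(\xi,2\alpha\varphi(\xi))$. Since $F^n_q\ge0$ and $\varphi'\ge0$, the linearized system gives $\partial_\xi x\ge1$ and $\partial_\xi y\ge0$. Hence $u^{n+1}$ is globally defined, smooth, nondecreasing and zero for $q\le0$.

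Let $w_j:=\partial_q^ju^{n+1}$. Along the characteristics, $\dot w_1=-(w_1+\Theta)w_1+F^n_q$ and, for $j\ge2$,
\[
\dot w_j=-\big((j+1)w_1+\Theta\big)w_j+\partial_q^jF^n-\sum_{i=2}^{j-1}\binom ji w_iw_{j+1-i}.
\]
For $j=2$ the sum is empty, so $w_2\ge0$. Let $m^n_j(\tau):=\sup_q|\partial_q^ju^n(\tau,q)|$. By induction on $j$, these equations give $m_j^{n+1}(\tau)\le C_j+\Theta\int_0^\tau m_j^n$, and hence $m^n_j(\tau)\le C_je^{\Theta\tau}$, with $C_j$ independent of $n$.

The difference $f^n:=u^{n+1}-u^n$ solves, for $n\ge1$,
\[
f^n_\tau+u^{n+1}f^n_q+(u^n_q+\Theta)f^n=\int f^{n-1}(\cdot-x)\,\Pi(dx),\qquad f^n(0,\cdot)=0 .
\]
The characteristics move to the right, so $\|f^n(\tau)\|\le\Theta\int_0^\tau\|f^{n-1}\|$ for the supremum norm on $\{q\le R\}$. Thus $u^n$ converges locally uniformly and, by the uniform bounds, so do all its $q$-derivatives. The limit solves \eqref{eq:burgers} and has the stated properties.

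Finally, $\tilde v:=\int_0^qu$ solves $\tilde v_\tau+\frac12u^2+\cB_\Pi\tilde v=\psi\int_0^q\varphi$. On $D_R$, its source term and initial value differ from those of $v_\Pi$ by $O(\delta)$. Lemma~\ref{lem:max} gives the convergence.
\end{proof}

The next lemma bounds the lit trading displaced by one additional pool. Its second estimate is a one-sided derivative bound, of the type introduced by Oleinik for conservation laws \cite{Ol}.

\begin{lemma}\label{lem:atom}
Let $u$ and $\tilde u$ be the solutions of Lemma~\ref{lem:smooth} for $\Pi$ and $\Pi+\mu$, where $\mu$ is a point mass of weight $\theta$ at $a>0$. Then $p:=u-\tilde u$ satisfies
\[
0\le p\le\theta a\qquad\text{and}\qquad p_q\le\theta .
\]
\end{lemma}

\begin{proof}
The functions $p$ and $p_q$ vanish for $\tau=0$ and for $q\le0$. Subtracting the two equations gives
\[
p_\tau+up_q+\tilde u_q\,p+\cB_\Pi p=\theta\big(\tilde u(q)-\tilde u(q-a)\big).
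\]
Since $\tilde u$ is nondecreasing and convex, the right-hand side lies in $[0,\theta a\tilde u_q]$. For $d=-p$ and for $d=p-\theta a$, we therefore have $d_\tau\le-\tilde u_qd\le0$ at every peak. Lemma~\ref{lem:max} gives $0\le p\le\theta a$.

Differentiating, we find that $s:=p_q$ solves
\[
s_\tau+us_q+(u_q+\tilde u_q)s+\tilde u_{qq}\,p+\cB_\Pi s=\theta\big(\tilde u_q(q)-\tilde u_q(q-a)\big)\le\theta\tilde u_q .
\]
Since $\tilde u_{qq}\,p\ge0$, we have $s_\tau\le0$ at every peak of $s-\theta$. Hence $s\le\theta$.
\end{proof}

\begin{theorem}[Conditional orders make all pools substitutes]\label{thm:cond}
Let $\gamma=0$. For any number of pools, with any intensities and liquidity distributions, $\Delta^{\rm c}$ is submodular. Moreover, $\hat\nu^{\rm c}_B\le\hat\nu^{\rm c}_A$ at every state whenever $A\subset B$.
\end{theorem}

\begin{proof}
It suffices to show that, for all finite measures $\Pi,\mu_1,\mu_2$,
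\begin{equation}\label{eq:super}
v_{\Pi+\mu_1}+v_{\Pi+\mu_2}\le v_\Pi+v_{\Pi+\mu_1+\mu_2},\qquad v_\Pi-v_{\Pi+\mu_1}\text{ is nondecreasing in }q.
\end{equation}

\textbf{Step 1: point masses.} Let $\Pi$ have bounded support, and let $\mu_j$ be a point mass of weight $\theta_j$ at $a_j<\infty$. Denote by $V_0,V_1,V_2,V_{12}$ the primitives of Lemma~\ref{lem:smooth} for $\Pi$, $\Pi+\mu_1$, $\Pi+\mu_2$ and $\Pi+\mu_1+\mu_2$. Set $p_j:=\partial_q(V_0-V_j)$ and $z:=V_1+V_2-V_0$. The equations for $V_0,V_1,V_2$ give
\begin{multline}\label{eq:defect}
z_\tau+\tfrac12z_q^2+\cB_{\Pi+\mu_1+\mu_2}z-\psi\int_0^q\varphi\\
=p_1p_2-\theta_1\int_0^{a_1}p_2(q-x)\,dx-\theta_2\int_0^{a_2}p_1(q-y)\,dy .
\end{multline}
Fix $(\tau,q)$ and let $\pi_j:=p_j(q)/\theta_j$. By Lemma~\ref{lem:atom}, $0\le\pi_j\le a_j$ and $p_j(q-x)\ge\theta_j(\pi_j-x)^+$ for all $x\ge0$. The two subtracted terms in \eqref{eq:defect} thus add up to at least
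\[
\theta_1\theta_2\Big(\int_0^{\pi_1}(\pi_2-x)^+dx+\int_0^{\pi_2}(\pi_1-y)^+dy\Big)=\theta_1\theta_2\pi_1\pi_2=p_1p_2 .
\]
Indeed, these two integrals are the areas of the two parts into which the line $x=y$ cuts the rectangle $[0,\pi_1]\times[0,\pi_2]$. So \eqref{eq:defect} is nonpositive.

At a peak of $d:=z-V_{12}$, we have $z_q\ge\partial_qV_{12}\ge0$ and $\cB_{\Pi+\mu_1+\mu_2}d\ge0$, and therefore $d_\tau\le0$. Lemma~\ref{lem:max} gives $z\le V_{12}$. Since also $p_1\ge0$, letting $\delta\to0$ proves \eqref{eq:super} in this case.

\textbf{Step 2: general measures.} The background measure in Step 1 is arbitrary. Adding the atoms of $\mu_1$ and $\mu_2$ one at a time and summing the resulting inequalities, we obtain \eqref{eq:super} for finitely supported measures on $(0,\infty)$. In general, replace each liquidity $r$ by $\lceil n(r\wedge R)\rceil/n$. The depth profiles converge in $L^1(0,R)$ as $n\to\infty$, and \eqref{eq:stab} gives \eqref{eq:super} on $D_R$.
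\end{proof}

\begin{remark}[The shape of the impact matters]
Theorem~\ref{thm:cond} does not extend to all convex liquidation problems. Take the lit cost $|\nu|^{1+m}$ with $m>0$, no running penalty, the constraint $Q_T=0$, and pools of unlimited liquidity with total intensity $\theta$. By H\"older's inequality, the minimal cost is $Q_0^{1+m}\big(\int_0^Te^{\theta t/m}dt\big)^{-m}$. Its second derivative at $\theta=0$ has the sign of $3m-1$. For $m<\frac13$, two slow pools are therefore complements.
\end{remark}

\begin{remark}[Permanent impact of dark fills]
Suppose that a dark fill of size $y$ also lowers the mid-price by $\gamma y$ and incurs the slippage $\gamma y^2/2$. This is the least penalization of dark fills in the no-manipulation criterion of \cite[Theorem 4.1]{KSS}. Permanent impact then costs exactly $\gamma(Q_0^2-Q_T^2)/2$, and the problem reduces to the case $\gamma=0$ with terminal penalty $\alpha-\gamma/2$. In this variant, all three theorems hold for every $\kappa\ge0$ and $\gamma<2\alpha$.
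\end{remark}

\section{Competition between brokers}\label{sec:brokers}

We now let brokers $j\in\mathcal N:=\{1,\dots,n\}$ own disjoint sets of pools $A_j$. They have no costs and take no hidden actions. They simultaneously quote flat access fees $\xi_j\ge0$. Let $\Lambda(J)$ be the savings from $\bigcup_{j\in J}A_j$. The investor hires a set $J$ that maximizes $\Lambda(J)-\sum_{j\in J}\xi_j$ and is maximal for inclusion among the maximizers. The marginal contribution of broker $j$ is $m_j:=\Lambda(\mathcal N)-\Lambda(\mathcal N\setminus\{j\})$.

This is the pricing game of Babaioff, Nisan and Paes Leme \cite{BNP}. We use two of their results, which hold for every nondecreasing $\Lambda$ with $\Lambda(\emptyset)=0$.
\begin{enumerate}[label=(\alph*)]
\item The pure Nash equilibria in which all brokers are hired are the Pareto-maximal points of the nonempty compact set
\[
P:=\Big\{\xi\ge0:\ \sum_{j\in J}\xi_j\le\Lambda(\mathcal N)-\Lambda(\mathcal N\setminus J)\text{ for all }J\subset\mathcal N\Big\}.
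\]
See \cite[Theorem 4 and its proof]{BNP}.
\item If $\Lambda$ is submodular, then in every pure equilibrium the hired brokers provide the savings $\Lambda(\mathcal N)$, and broker $j$ earns $m_j$. See \cite[Lemmas 7 and 8, Theorem 9]{BNP}.
\end{enumerate}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that orders are firm and $n\le2$, or that orders are conditional and $\gamma=0$. Whatever pools the brokers own, broker $j$ earns $m_j$ in every pure equilibrium. The entry of broker $n$ does not raise the revenue of any incumbent and does not lower the investor's net savings.
\item Suppose that orders are firm, and let $K\ge1$. There are three brokers, with one pool each, whose equilibrium revenues are not unique. In one equilibrium, broker 3 earns more than $K$ times what it earns in the absence of broker 2.
\end{enumerate}
\end{corollary}

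\begin{proof}
In case (i), $\Lambda$ is submodular by Theorem~\ref{thm:two}(i) or Theorem~\ref{thm:cond}, so (b) applies. By submodularity, entry does not increase $m_j$ for $j<n$. The investor keeps $\Lambda(\mathcal N\setminus\{n\})-\sum_{j<n}m_j$, which is therefore at least the amount kept before entry.

For (ii), take the pools of Theorem~\ref{thm:three}(i). Without broker 2, broker 3 earns $\Delta(13)-\Delta(1)<m_3/K$. For each $j$, the vector with $\xi_j=m_j$ and all other coordinates zero belongs to $P$, and every point of $P$ has $\xi_j\le m_j$. By (a), some equilibrium with all brokers hired has $\xi_j=m_j$. Finally, $m_3>\Delta(13)-\Delta(1)$ means that $m_2+m_3>\Delta(123)-\Delta(1)$. The equilibrium with $\xi_2=m_2$ thus has $\xi_3<m_3$.
\end{proof}

\paragraph*{Financial insights.}
With firm orders, a slow block venue receives only the shares that are withdrawn from a faster one. Since these shares are costly to withdraw, the slow venue is almost worthless. A busy venue with small fills can dispose of a small remainder at little cost, and so it frees these shares. The owner of the slow venue may then benefit from the entry of a competitor. This mechanism needs three pools, so experiments with one or two pools cannot reveal it. Subadditivity still limits its size: no pool adds more to a network than it is worth alone.

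\section{Conclusion}\label{sec:concl}

With linear impact, quadratic penalties, Poisson matching and Assumption~\ref{ass}, the savings from dark pools are subadditive for all liquidity distributions. Two pools are substitutes for each other and for the lit venue, and both properties can fail for three. Without permanent impact, conditional orders restore them for any number of pools, and brokers who compete in flat fees then earn their marginal contributions.

Several cases remain open. Theorem~\ref{thm:cond} is not proved when only lit trades have permanent impact, and Theorem~\ref{thm:two} does not cover a ban on lit purchases when $\gamma>0$. Spreads, transient impact, strategic high-frequency traders and the moral hazard of \cite{MW} are also outside our analysis. It would be interesting to know whether the exponent $\frac13$ found above for unlimited liquidity is the exact threshold for substitutability under power-law impact with conditional orders.

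\begin{thebibliography}{GNKV10}\small

\bibitem[AC01]{AC} R. Almgren and N. Chriss. Optimal execution of portfolio transactions. \emph{Journal of Risk}, 3(2):5--39, 2001.

\bibitem[BBL81]{BBL} R. Benguria, H. Brezis, and E. H. Lieb. The Thomas--Fermi--von Weizs\"acker theory of atoms and molecules. \emph{Communications in Mathematical Physics}, 79:167--180, 1981.

\bibitem[BC81]{BC} P. B\'enilan and M. G. Crandall. Regularizing effects of homogeneous evolution equations. In \emph{Contributions to Analysis and Geometry}. Johns Hopkins University Press, 1981.

\bibitem[BL11]{BL} E. Bayraktar and M. Ludkovski. Optimal trade execution in illiquid markets. \emph{Mathematical Finance}, 21(4):681--701, 2011.

\bibitem[BNP14]{BNP} M. Babaioff, N. Nisan, and R. Paes Leme. Price competition in online combinatorial markets. In \emph{Proceedings of the 23rd International Conference on World Wide Web}, 2014. Numbering as in arXiv:1401.1559.

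\bibitem[CK17]{CK} R. Cont and A. Kukanov. Optimal order placement in limit order markets. \emph{Quantitative Finance}, 17(1):21--39, 2017.

\bibitem[CM16]{CM} M. A. Crisafi and A. Macrina. Simultaneous trading in `lit' and dark pools. \emph{International Journal of Theoretical and Applied Finance}, 19(8), 2016.

\bibitem[Dav93]{Davis} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem[FRSX26]{FRSX} G. Fu, J. Ruf, X. Shi, and Z. Q. Xu. Multi-asset liquidation in dark pools with adverse selection. arXiv:2607.27019, 2026.

\bibitem[FS12]{FS} Q. Feng and R. Shi. Sourcing from multiple suppliers for price-dependent demands. \emph{Production and Operations Management}, 21(3):547--563, 2012.

\bibitem[FY08]{FY} A. Federgruen and N. Yang. Selecting a portfolio of suppliers under demand and supply risks. \emph{Operations Research}, 56(4):916--936, 2008.

\bibitem[GNKV10]{GNKV} K. Ganchev, Y. Nevmyvaka, M. Kearns, and J. W. Vaughan. Censored exploration and the dark pool problem. \emph{Communications of the ACM}, 53(5):99--107, 2010.

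\bibitem[HN14]{HN} U. Horst and F. Naujokat. When to cross the spread? Trading in two-sided limit order books. \emph{SIAM Journal on Financial Mathematics}, 5:278--315, 2014.

\bibitem[KS15]{KS} P. Kratz and T. Sch\"oneborn. Portfolio liquidation in dark pools in continuous time. \emph{Mathematical Finance}, 25(3):496--544, 2015.

\bibitem[KSS17]{KSS} F. Kl\"ock, A. Schied, and Y. Sun. Price manipulation in a market impact model with dark pool. \emph{Applied Mathematical Finance}, 24(5):417--450, 2017. Numbering as in arXiv:1205.4008.

\bibitem[LLP11]{LLP} S. Laruelle, C.-A. Lehalle, and G. Pag\`es. Optimal split of orders across liquidity pools: a stochastic algorithm approach. \emph{SIAM Journal on Financial Mathematics}, 2:1042--1076, 2011.

\bibitem[MW25]{MW} T. Mastrolia and H. Wang. Delegation or competition: optimal liquidation across dark and lit pools with information privilege. arXiv:2509.03916, 2025.

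\bibitem[Ole57]{Ol} O. A. Oleinik. Discontinuous solutions of non-linear differential equations. \emph{Uspekhi Matematicheskikh Nauk}, 12(3):3--73, 1957.

\end{thebibliography}

\end{document}
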